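\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\qd}{\dot{\mathbf{q}}}
\newcommand{\qdd}{\ddot{\mathbf{q}}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

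\title{Energy-Regulated Fabrics: Convergence under Intermittent Descent and Worst-Case Rates for Uniformly Compatible Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy-regulated fabric divides control in two: a policy steers, and a regulator built from a potential sets the speed. The main theorem of Ratliff and Van Wyk says that such a system converges to its goal when the policy is time-invariant and, at rest, points down the potential everywhere outside the goal. Policies that explore or switch fall outside that statement, and it gives no rate.

We show that the same regulator needs much less. For locally bounded policies that are continuous in the state and periodic in time, all bounded trajectories converge to a closed goal set if and only if, at each point outside it, the policy at rest points downhill for a set of times of positive measure. The sufficiency has versions for aperiodic and random policies.

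We then bound how long convergence takes. Suppose the potential has a $\Lambda$-Lipschitz gradient and Polyak--\L{}ojasiewicz constant $\mu$, and the policy points downhill with cosine at least $c$ and gain at least $\lambda\le c^2$, up to an error of $b$ times the speed. With Euclidean energy and damping $\beta$, the energy decays exponentially at rate at least $\mu/(16T)$, where $T=\beta/c^2+\Lambda/(\beta\lambda)+b^2/(\beta\lambda^2)$. This is optimal up to an absolute constant in dimension at least three when $c\le 1/3$. The guarantee extends to Finsler energies and allows arbitrarily fast switching.
\end{abstract}

\section{Introduction}

A fabric is a conservative second-order system that encodes behavior shared by many tasks, and a policy pushes on it to solve one of them. Ratliff and Van Wyk \cite{fabrics} proposed a regulator that makes the combination converge by accelerating only along the direction of motion. It makes the sum of the fabric's energy and a potential decrease at a prescribed rate, whatever the policy does.

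Since that sum only decreases, a bounded trajectory must slow to a stop. The question is where it stops and how soon. The main theorem of \cite{fabrics} (Theorem III.5 there) addresses the first part for a fixed policy with a \emph{compatible} potential. This means that the policy at rest vanishes exactly at the critical points of the potential and points strictly downhill elsewhere.

Our starting point is that a slow system turns quickly. Near rest, a short stretch of good steering is enough to swing the heading downhill. The system then picks up speed and loses energy to damping, and later bad steering cannot give that energy back. So the policy needs to be right only some of the time. Measuring how fast the heading turns also gives a convergence rate.

\subsection{Related work}

Energization and the convergence of damped fabrics forced by a gradient were developed in \cite{optfabrics,geofabrics} and extended to moving references in \cite{dynfabrics}. Theorem IV.4 of \cite{geofabrics} also treats hard constraints, which we do not. The closest result to ours is the main theorem of \cite{fabrics}, from which we take the regulator and the idea of compatibility. Its proof passes to the limit in the equation of motion, taking the acceleration to vanish and the heading to converge. The heading need not converge (see the spirals of Section~\ref{sec:worst}), so we use a different argument and do not rely on that theorem.

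With Euclidean energy and steering equal to the negative gradient, the system is the heavy ball with friction. Haraux and Jendoubi \cite{hj} proved convergence of its bounded trajectories for analytic potentials. They added a cross term to the energy and applied \L{}ojasiewicz's inequality \cite{loj}, a method developed further in \cite{bbj}. Our Lyapunov functions descend from their cross term. The new ingredient is to clip its dependence on the heading, so that one function serves every admissible policy. Heavy ball rates under the Polyak--\L{}ojasiewicz inequality appear in \cite{agv,kw}. In that special case we recover the order of the global rate of \cite{agv} with a worse constant. Our contribution is the steered case.

Attouch and Maing\'e \cite{am} treat non-gradient forces without a regulator, assuming cocoercivity and enough damping. Our angle condition is the standard one for descent methods \cite{ama}. Our condition on the times of descent is in the spirit of persistency of excitation \cite{pe}. Random changes of heading at fixed energy are used for optimization in \cite{ecd}.

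\subsection{A note on notation}

Positions $\q$ lie in $\R^n$. The energy $\Lag(\q,\qd)$ is $C^1$, positively homogeneous of degree 2 in $\qd$, and positive for $\qd\neq\zero$. Finsler energies qualify. The potential $\psi$ is $C^1$. We write $\Ham=\Lag+\psi$ and
\begin{gather*}
\g=-\partial\psi,\qquad \gamma=\|\g\|,\\
s=\sqrt{2\Lag},\qquad r=\|\qd\|,\qquad \uu=\qd/r .
\end{gather*}
We call $s$ the speed and $\uu$ the heading. Over any compact set of positions there is a $k\ge1$ with
\begin{equation}\label{eq:k}
1/k\le r/s\le k .
\end{equation}
The Euclidean energy $\frac12\|\qd\|^2$ has $k=1$.

The fabric's generator $\h$ and the navigation policy $\f$ enter only through their sum $\w=\h+\f$, which we simply call the policy. For $\qd\ne\zero$ the \emph{regulated fabric} is
\begin{equation}\label{eq:sys}
\begin{split}
\qdd&=\w+(\alpha-\beta)\qd,\\
\alpha&=-\frac{(\partial_{\qd}\Lag)^\top\w+(\partial_{\q}\Lag+\partial\psi)^\top\qd}{2\Lag}.
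\end{split}
\end{equation}
This is $\mathrm{energize}_{\Ham}[\h+\f]-\beta\qd$, the system analyzed in the proof of the main theorem of \cite{fabrics}, with $\alpha$ simplified by Euler's identity. The damping $\beta$ may be any measurable function of time with values in $[\beta_-,\beta_+]\subset(0,\infty)$.

We write $[x]_\eta$ for $x$ clipped to $[-\eta,\eta]$, and $|G|$ for the Lebesgue measure of a set of times. Derivatives are taken almost everywhere (a.e.). We use two standard facts. Locally Lipschitz functions have equal derivatives a.e.\ on the set where they agree. And a continuous function on an interval is Lipschitz if it is Lipschitz, with one constant, on each component of the set where it is nonzero.

\subsection{Overview}

Section~\ref{sec:rest} defines trajectories through rest, where \eqref{eq:sys} is singular, and shows that they exist. Its main tool is Lemma~\ref{lem:escape}, which measures how downhill steering moves the system away from rest.

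Section~\ref{sec:conv} proves the convergence criterion, Theorem~\ref{thm:main}, and its random counterpart, Theorem~\ref{thm:random}. Proposition~\ref{prop:average} shows that for aperiodic policies, descending on average is not enough.

Section~\ref{sec:rates} assumes a uniform version of compatibility. Theorem~\ref{thm:rate} gives explicit rates, and Corollary~\ref{cor:loj} gives convergence of bounded trajectories to a single point for analytic potentials. Section~\ref{sec:worst} constructs policies that attain the rates of Theorem~\ref{thm:rate} up to constants, in the parameter range stated there.

\section{Regulated Fabrics Near Rest}\label{sec:rest}

Equation~\eqref{eq:sys} says nothing at $\qd=\zero$. Without some rule there, the system could sit anywhere forever. We ask only that it not linger while it is being pushed downhill.

\begin{definition}[Trajectories]\label{def:traj}
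A \emph{trajectory} with locally bounded measurable input $\w(t)$ is a $C^1$ curve $\q:[0,\infty)\to\R^n$ with locally Lipschitz velocity such that, for a.e.\ $t$, equation \eqref{eq:sys} holds if $\qd\neq\zero$, and $\g^\top\w\le0$ if $\qd=\zero$.
\end{definition}

\begin{remark}
The vanishing energization of \cite{fabrics} has $\alpha=0$ at rest, so that $\qdd=\w$ there. Every Carath\'eodory solution of \eqref{eq:sys} with that convention at rest is a trajectory, because $\qdd=\zero$ at almost every rest time.
\end{remark}

\begin{definition}[Policies]
A \emph{policy} is a map $\w(t,\q,\qd)$ that is bounded on compact sets of states, uniformly in $t$. It is \emph{regular} if it is also measurable in $t$ and continuous in the state. Its trajectories are those with input $\w(t,\q(t),\qd(t))$.
\end{definition}

The first lemma separates the roles of regulator and policy. The choice of energy survives only in the bounded ratio $r/s$.

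\begin{lemma}[Speed and heading]\label{lem:polar}
Along a trajectory $\dot\Ham=-\beta s^2$, and where $\qd\ne\zero$,
\begin{equation}\label{eq:polar}
\dot s=\frac rs\,\g^\top\uu-\beta s,\qquad
\dot\uu=\frac{\w-(\uu^\top\w)\uu}{r}.
\end{equation}
If $\q$ is bounded, then $\qd\to\zero$.
\end{lemma}
\begin{proof}
Since $(\partial_{\qd}\Lag)^\top\qd=2\Lag$, equation \eqref{eq:sys} gives $\dot\Lag=\g^\top\qd-\beta s^2$. Both sides vanish at rest. This gives $\dot\Ham$ and $\dot s$. Projecting \eqref{eq:sys} orthogonally to $\uu$ gives $\dot\uu$.

If $\q$ is bounded, so is $\psi(\q)$. The formula for $\dot\Ham$ then shows that $\Lag$ is bounded and integrable. Hence $\dot\Lag$ is bounded too, and $\Lag\to0$.
\end{proof}

The speed alone is a poor measure of progress, since it drops while the system heads uphill. We therefore give it a sign that records whether the heading is uphill or downhill, and interpolate across a narrow band of nearly level headings. Outside the band the regulator increases this signed speed. Inside the band the policy does.

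\begin{lemma}[Escape from rest]\label{lem:escape}
Let $\g_0=\g(\q_0)\ne\zero$, $\ve=\g_0/\|\g_0\|$, and $\delta,\bar w>0$. There are $\eta,R\in(0,1)$ and $\kappa,K>0$ such that the function
\[
C_0=s\,[\ve^\top\uu]_\eta\qquad(C_0=0\text{ at rest})
\]
has the following property. Suppose a trajectory satisfies $\|\q-\q_0\|+\|\qd\|\le R$ and $\|\w\|\le\bar w$ on $I=[t_0,t_1]$, and $\g_0^\top\w\ge\delta$ on a measurable set $G\subset I$. Then
\begin{equation}\label{eq:escape}
C_0(t_1)-C_0(t_0)\ge\kappa|G|-K|I\setminus G| .
\end{equation}
\end{lemma}
\begin{proof}
Put $\gamma_0=\|\g_0\|$ and $\eta=\min\{\frac12,\delta/(2\gamma_0\bar w)\}$, and take $k$ for the unit ball around $\q_0$. Let $x=\ve^\top\uu$ and $\phi=[x]_\eta$. Where $\qd\ne\zero$, \eqref{eq:polar} gives
\begin{align*}
\dot C_0={}&\frac rs\gamma_0x\phi
+1_{\{|x|<\eta\}}\frac sr\big(\ve^\top\w-x\,\uu^\top\w\big)\\
&+\phi\Big(\frac rs(\g-\g_0)^\top\uu-\beta s\Big).
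\end{align*}
The right side is bounded in absolute value by a constant $K$, uniformly for $R<1$. So $C_0$ is $K$-Lipschitz on $I$.

The first term is nonnegative. If $|x|\ge\eta$, it is at least $\gamma_0\eta^2/k$ and the second term vanishes. If $|x|<\eta$ and $t\in G$, the second term is at least $\delta/(2k\gamma_0)$. Let $2\kappa$ be the smaller of these two bounds.

Choose $R$ so small that the third term has absolute value at most $\kappa$, and that
\begin{equation}\label{eq:near}
\|\g-\g_0\|<\min\{\gamma_0,\delta/\bar w\}\quad\text{for }\|\q-\q_0\|\le R.
\end{equation}
Then $\g^\top\w>0$ on $G$, so the rest times in $G$ form a null set. Hence $\dot C_0\ge\kappa$ a.e.\ on $G$, and integration gives \eqref{eq:escape}.
\end{proof}

The same estimate lets us continue the system through rest.

\begin{proposition}[Existence]\label{prop:exist}
Let $\psi$ have compact sublevel sets, let the policy be regular, and let $\beta(t)$ be given. Then there is a trajectory from every initial state, and every trajectory is bounded.
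\end{proposition}
\begin{proof}
Boundedness follows from $\dot\Ham\le0$. On the compact set $\{\Ham\le\Ham(0)+1\}$ the policy is bounded by some $\bar w$. Since $\partial_{\qd}\Lag=O(r)$, the right sides for $\qdd$ in \eqref{eq:sys} and for $\dot s$ in \eqref{eq:polar} are bounded there by some $A$.

Fix $\epsilon>0$ and solve \eqref{eq:sys} on $\{\qd\ne\zero\}$ by Carath\'eodory's existence theorem. Whenever the velocity is zero, restart with speed $s=\epsilon$ in the direction of $\g$, or in any direction if $\g=\zero$. Restarts are at least $\epsilon/A$ apart, so by time $t$ they add at most $(1+At/\epsilon)\epsilon^2/2$ to $\Ham$. The motion $\q_\epsilon$ therefore exists on any given bounded interval once $\epsilon$ is small, and
\[
\|\qd_\epsilon(t)-\qd_\epsilon(t')\|\le(1+k)A|t-t'|+k\epsilon .
\]
By the Arzel\`a--Ascoli argument, along a sequence $\epsilon\to0$ the states converge locally uniformly to those of a curve $\q$ with Lipschitz velocity. The inputs converge pointwise. On a compact interval where $\qd\neq\zero$ there are eventually no restarts, so \eqref{eq:sys} holds there by dominated convergence.

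It remains to check the rule at rest. Suppose that for some $\delta>0$ the set $Z=\{t:\qd=\zero,\ \g^\top\w\ge3\delta\}$ has positive measure. Take a density point $t_0\in Z$ and the constants of Lemma~\ref{lem:escape} at $\q_0=\q(t_0)$. Choose $t_1>t_0$ in $Z$ so close that on $I=[t_0,t_1]$ we have $\|\q-\q_0\|+\|\qd\|\le R/2$, and $\kappa|Z\cap I|>K|I\setminus Z|$.

By \eqref{eq:near}, $\g_0^\top\w\ge2\delta$ on $Z\cap I$. So the inputs of $\q_\epsilon$ satisfy $\g_0^\top\w_\epsilon\ge\delta$ on $Z\cap I$ outside a set whose measure tends to zero. Also $\g_0^\top\g>0$ by \eqref{eq:near}, so restarts only increase $C_0$. Apply \eqref{eq:escape} between restarts, sum, and let $\epsilon\to0$. This gives $C_0(t_1)-C_0(t_0)>0$, although both terms are zero.
\end{proof}

We do not claim uniqueness. The guarantees below hold for every trajectory that meets their hypotheses.

\section{Convergence under Energy Regulation}\label{sec:conv}

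To profit from Lemma~\ref{lem:escape}, the policy must steer well during most of some interval, however short, and such intervals must keep coming.

\begin{definition}[Persistent sets]
A measurable set $G\subset[0,\infty)$ is \emph{persistent} if for every $p<1$ there are $\tau,\ell>0$ such that each interval of length $\ell$ in $[0,\infty)$ contains an interval $I$ of length $\tau$ with $|G\cap I|\ge p\tau$.
\end{definition}

Intervals of a fixed length recurring with bounded gaps form a persistent set. So does every periodic set of positive measure, by the Lebesgue density theorem.

\begin{definition}[Stall set]
A policy \emph{descends} at $\q_0$ if there are $\delta>0$, a neighborhood $U$ of $(\q_0,\zero)$, and a persistent set $G$ with
\[
\g(\q_0)^\top\w(t,\q,\qd)\ge\delta\quad\text{for }t\in G,\ (\q,\qd)\in U .
\]
The \emph{stall set} $\N$ consists of the points where the policy does not descend.
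\end{definition}

The set $G$ may differ from point to point. There need not be any time at which the policy points downhill everywhere.

\begin{theorem}[Convergence]\label{thm:main}
For any policy, every bounded trajectory satisfies $\qd\to\zero$ and $\mathrm{dist}(\q,\N)\to0$.

If the policy is regular and periodic in time (in particular, if it is continuous and time-invariant), then
\begin{equation}\label{eq:stall}
\N=\{\q:\ \partial\psi(\q)^\top\w(t,\q,\zero)\ge0\text{ for a.e.\ }t\}.
\end{equation}
In that case all bounded trajectories converge to a closed set $\mathcal S$ if and only if $\N\subset\mathcal S$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:polar} gives $\qd\to\zero$. Suppose $\q(t_j)\to\q_0\notin\N$ with $t_j\to\infty$. Take $\delta,U,G$ from the definition, and let $\bar w$ bound the policy within distance 1 of $(\q_0,\zero)$. Take the constants of Lemma~\ref{lem:escape}, choose $p<1$ with $\kappa p>K(1-p)$, and take $\tau,\ell$ for this $p$.

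Since $\qd\to\zero$, the state tends to $(\q_0,\zero)$ uniformly on $[t_j,t_j+\ell]$. For large $j$, \eqref{eq:escape} shows that $C_0$ grows by at least $\tau(\kappa p-K(1-p))>0$ across some subinterval. This contradicts $|C_0|\le s\to0$. So every limit point lies in $\N$.

Now let the policy be regular and periodic. If it descends at $\q_0$, then $\g(\q_0)^\top\w(t,\q_0,\zero)>0$ on a set of positive measure. Conversely, suppose the latter holds. By continuity in the state, each such time lies in one of the sets
\[
G_j=\{t:\ \g(\q_0)^\top\w(t,\cdot,\cdot)\ge1/j\text{ on }U_j\},
\]
where $U_j$ is the ball of radius $1/j$ around $(\q_0,\zero)$. These sets are measurable and periodic. One of them has positive measure and is therefore persistent. This proves \eqref{eq:stall}.

Finally, by \eqref{eq:stall} the constant curve at any point of $\N$ is a trajectory, so $\N\subset\mathcal S$ is necessary.
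\end{proof}

\begin{corollary}\label{cor:examples}
Let $\psi$ have compact sublevel sets, let $\h$ be continuous with $\h(\q,\zero)=\zero$, and let $\mathcal S$ be closed. Call a continuous $\f(\q,\qd)$ \emph{downhill} if $\partial\psi^\top\f(\q,\zero)<0$ outside $\mathcal S$. Every trajectory of the policy $\h+\f$ converges to $\mathcal S$ in each of these cases:
\begin{enumerate}
\item $\f$ is downhill;
\item $\f$ switches arbitrarily among finitely many downhill policies;
\item $\f$ equals one downhill policy on a persistent set of times and is an arbitrary policy otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
Trajectories are bounded, and by continuity the policy descends at every point outside $\mathcal S$.
\end{proof}

Case 1, with $\mathcal S$ the zero set of $\f$, is the main theorem of \cite{fabrics} with its working assumptions made explicit. It does not require $\partial\psi$ to vanish on $\mathcal S$. Case 3 says that any learned policy can be made to converge by handing the steering to $-\partial\psi$ for an arbitrarily small fixed part of each period.

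\begin{remark}
Stalls also catch moving systems. Let the policy be continuous and time-invariant with $\g_0^\top\w(\q_0,\zero)<0$. In the notation of Lemma~\ref{lem:escape}, take $\eta$ and a neighborhood of $(\q_0,\zero)$ on which $\ve^\top\w+\eta\|\w\|<0$ and $\|\g-\g_0\|\le\eta\gamma_0/2$. By \eqref{eq:polar} the inequality $x<-\eta$ is preserved there, and it implies $\dot s\le-\eta\gamma_0/(2k)$. So an open set of slow initial states comes to rest in finite time near $\q_0$, inside $\N$.
\end{remark}

Exploration noise leaves unbounded gaps between good intervals. This does no harm as long as the system cannot see them coming.

\begin{theorem}[Random policies]\label{thm:random}
Let the input on $[j\tau,(j+1)\tau)$ be $\w(\q,\qd,\zeta_j)$, where $\tau>0$ and the $\zeta_j$ are identically distributed. Assume $\w$ is continuous in the state, measurable in $\zeta$, and bounded on compact sets of states uniformly in $\zeta$. Consider a random trajectory and a filtration $(\mathcal F_j)$ such that $\q(j\tau)$ is $\mathcal F_j$-measurable, while $\zeta_j$ is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$. Then almost surely, if the trajectory is bounded, it converges to
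\[
\N'=\{\q:\ \partial\psi(\q)^\top\w(\q,\zero,\zeta_0)\ge0\text{ almost surely}\}.
\]
\end{theorem}
\begin{proof}
Let $\q_0\notin\N'$. By continuity there are $\delta,R>0$ and a set $\Xi$ of probability $p>0$ such that $\g(\q_0)^\top\w(\q,\qd,\zeta)\ge\delta$ whenever $\zeta\in\Xi$ and $\|\q-\q_0\|+\|\qd\|\le R$. Shrink $R$ so that Lemma~\ref{lem:escape} applies, and let $B$ be the open ball of radius $R/2$ around $\q_0$. Countably many such balls cover the complement of $\N'$, so it suffices to exclude limit points in one of them.

We use L\'evy's extension of the Borel--Cantelli lemmas \cite[\S12.15]{williams}: events $A_j\in\mathcal F_{j+1}$ occur infinitely often almost surely on $\{\sum_j\Pr(A_j\mid\mathcal F_j)=\infty\}$. Take $A_j=\{\q(j\tau)\in B,\ \zeta_j\in\Xi\}$. Its conditional probability is $p$ when $\q(j\tau)\in B$.

A bounded trajectory has $\qd\to\zero$. If it has a limit point in $B$, then $\q(j\tau)\in B$ infinitely often, so almost surely $A_j$ occurs infinitely often. For each large such $j$, \eqref{eq:escape} shows that $C_0$ grows by at least $\kappa\tau$ over the $j$th interval. This contradicts $C_0\to0$.
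\end{proof}

For example, add bounded symmetric noise of any amplitude to a downhill policy. Outside $\mathcal S$ the sum points downhill with probability at least $1/2$. The system still converges exactly, although the noise never decays.

One might hope to replace persistence by a condition on time averages. That fails, because an aperiodic policy can spin the heading faster and faster as the system slows.

\begin{proposition}[Averages are not enough]\label{prop:average}
Let $n=2$, let the energy be Euclidean, and fix $\beta>0$ and $p<1$. There are a smooth $\psi$ with compact sublevel sets and a regular policy $\w(t,\q)$ with the following properties. For each noncritical $\q$ and each unit time interval, $\g^\top\w$ has positive integral and is positive on a subset of measure at least $p$. Yet some trajectory converges to a noncritical point.
\end{proposition}
\begin{proof}
Choose $\psi$ with $\g=(1,0)$ on the unit ball. For small $s_0>0$, solve $\dot\theta=1/s$ with $s=s_0e^{\sin\theta-\beta t}$. Then $\dot s=\cos\theta-\beta s$. Put $\uu=(\cos\theta,\sin\theta)$ and
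\[
\w_0(t)=(-\sin\theta,\cos\theta)+A\cos\theta\,\uu .
\]
The curve with $\q(0)=\zero$ and $\qd=s\uu$ has length at most $es_0/\beta<\frac12$ and satisfies \eqref{eq:polar} with input $\w_0$. It is thus a trajectory of $\w=\chi\w_0+(1-\chi)\g$, where $\chi(\q)\in[0,1]$ is a smooth cutoff supported in the unit ball and equal to 1 on the ball of radius $\frac12$. Its limit is noncritical.

On the unit ball, $\g^\top\w_0=A\cos^2\theta-\sin\theta$. This is always at least $-1$, and it is at least $1$ unless $\cos^2\theta<2/A$. Over a unit time interval, $\theta$ advances by at least $2\pi$ and $\dot\theta$ varies by a factor of at most $e^{2+\beta}$. So the time spent with $\cos^2\theta<2/A$ tends to zero as $A\to\infty$, uniformly over such intervals. Make it less than $\min\{1-p,\frac14\}$. The claims then hold for $\w_0$ on the unit ball, and hence for $\w$.
\end{proof}

\section{Rates of Convergence}\label{sec:rates}

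A rate requires a quantitative form of compatibility. We control how hard the policy pushes downhill, at what angle, and how much it may deviate once the system moves.

\begin{definition}[Uniform compatibility]
Let $0<c\le1$, $0<\lambda\le c^2$ and $b\ge0$. An input is \emph{$(\lambda,c,b)$-compatible} if at a.e.\ time there is a vector $\va$ with
\begin{equation}\label{eq:compat}
\g^\top\va\ge\lambda\gamma^2,\quad
\g^\top\va\ge c\gamma\|\va\|,\quad
\|\w-\va\|\le br .
\end{equation}
A policy is $(\lambda,c,b)$-compatible if this holds at every time and state.
\end{definition}

One can always arrange $\lambda\le c^2$ by lowering $\lambda$. No continuity is required in time or state. Along a bounded trajectory, the constant $b$ absorbs a locally bounded damper and a continuous generator that is homogeneous of degree 2 in velocity. So the soft-normalized gradient policy suggested in \cite{fabrics} qualifies there, with $c=1$.

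Given a Lipschitz constant $\Lambda>0$ for $\partial\psi$, define
\begin{equation}\label{eq:T}
\Lambda_*=\Lambda+\frac{b^2}{\lambda},\qquad
T=\frac1{\beta_-}\Big(\frac{\beta_+^2}{c^2}+\frac{\Lambda_*}{\lambda}\Big).
\end{equation}
Damping controls $\int s^2$, and we want to control $\int\gamma^2$. The next lemma converts one into the other. It combines the signed speed with a second term that credits the policy for turning the heading, even when the speed is too low for the first term to register it.

\begin{lemma}\label{lem:corrector}
Suppose that along a trajectory \eqref{eq:k} holds, $\g$ is locally Lipschitz in time with $\|\dot\g\|\le\Lambda r$, and the input is $(\lambda,c,b)$-compatible. Then there is a locally Lipschitz function $\Phi(t)$ with
\begin{align}
\dot\Phi&\ge\tfrac34\gamma^2-20k^2\beta_-Ts^2,\label{eq:Phidot}\\
|\Phi|&\le\tfrac32kT\,(s^2+\gamma^2/\Lambda).\label{eq:Phisize}
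\end{align}
\end{lemma}
\begin{proof}
We first work on the open set of times where $\gamma s>0$. Let $x=\g^\top\uu/\gamma$ and $\phi=[x]_{c/2}$, and let $\iota$ be the indicator of $|x|<c/2$.

\emph{Turning.} The unit vector $\g/\gamma$ moves at speed at most $\Lambda r/\gamma$. So \eqref{eq:polar} and \eqref{eq:compat} give
\[
\gamma\dot x\ge\frac{\g^\top\va-\gamma x\,\uu^\top\va}{r}-b\gamma-\Lambda r .
\]
When $\iota=1$, the numerator is at least $\frac12\g^\top\va\ge\frac12\lambda\gamma^2$. Also $b\gamma\le\lambda\gamma^2/(4r)+b^2r/\lambda$. Since $\dot\phi=\iota\dot x$,
\begin{equation}\label{eq:turn}
\gamma\dot\phi\ge\iota\Big(\frac{\lambda\gamma^2}{4r}-\Lambda_*r\Big).
\end{equation}

\emph{The signed speed.} Let $C=\gamma s\phi$. Using $|\dot\gamma|\le\Lambda r$, $x\phi\ge\phi^2$ and \eqref{eq:turn}, the three terms of $\dot C$ satisfy
\begin{align*}
\dot\gamma s\phi&\ge-\tfrac12k\Lambda_*s^2,\\
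\gamma\dot s\phi&\ge\frac{\gamma^2\phi^2}{k}-\beta_+\gamma s|\phi|
\ge\frac{\gamma^2\phi^2}{2k}-\frac k2\beta_+^2s^2,\\
\gamma s\dot\phi&\ge\iota\frac{\lambda\gamma^2}{4k}-k\Lambda_*s^2 .
\end{align*}
Since $\phi^2=c^2/4$ when $\iota=0$,
\begin{equation}\label{eq:C}
\dot C\ge\frac{(1-\iota)c^2+\iota\lambda}{8k}\,\gamma^2-\frac k2(\beta_+^2+3\Lambda_*)s^2 .
\end{equation}

\emph{The heading term.} Let $D=\gamma^2\phi$, $\theta=\frac12\sqrt{\lambda/\Lambda_*}$ and $y=r/(\theta\gamma)$. By \eqref{eq:turn} and $|2\gamma\dot\gamma\phi|\le\Lambda_*\gamma r$,
\[
\frac{\dot D}{\Lambda_*\theta}\ge\gamma^2\Big(\iota\Big(\frac1y-y\Big)-y\Big).
\]
For $y>0$ we have $1/y-y\ge1-y^2$ and $y\le\frac14+y^2$. Also $\gamma^2y^2\le4k^2\Lambda_*s^2/\lambda$. Therefore
\begin{equation}\label{eq:D}
\frac{\dot D}{\Lambda_*\theta}\ge\Big(\iota-\frac14\Big)\gamma^2-\frac{8k^2\Lambda_*}{\lambda}s^2 .
\end{equation}

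\emph{Combining the two.} The function $D$ can jump at rest, so we taper it. For a small constant $\sigma>0$ put
\[
\Phi=\frac{8k}{c^2}\,C+\frac{\gamma\phi\min\{\gamma,s/\sigma\}}{\Lambda_*\theta},
\]
and put $\Phi=0$ where $\gamma s=0$. The coefficient of $\phi$ in $\Phi$ is locally Lipschitz and is at most a constant times $\gamma s$, while $|\dot\phi|\le\Lambda r/\gamma+\|\w\|/r$. So $\Phi$ is locally Lipschitz on $[0,\infty)$.

Where $s\ge\sigma\gamma>0$, \eqref{eq:C} and \eqref{eq:D} give
\[
\dot\Phi\ge\frac34\gamma^2-k^2\Big(\frac{4\beta_+^2+12\Lambda_*}{c^2}+\frac{8\Lambda_*}{\lambda}\Big)s^2,
\]
which implies \eqref{eq:Phidot} because $\lambda\le c^2$.

Where $0<s<\sigma\gamma$, we have $\Phi=\big(8k/c^2+1/(\sigma\Lambda_*\theta)\big)C$. For small $\sigma$, \eqref{eq:C} gives $\dot C\ge\lambda\gamma^2/(16k)$ there. Requiring also $\sigma\le\lambda/(16k\Lambda_*\theta)$ gives $\dot\Phi\ge\gamma^2$.

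On $\{\gamma=0\}$ we have $\dot\Phi=0$ a.e., so \eqref{eq:Phidot} holds. The times with $s=0<\gamma$ form a null set, since $\w=\va$ and $\g^\top\w>0$ at almost all of them.

\emph{Size.} From $|\phi|\le c/2$,
\[
|\Phi|\le\frac{4k\gamma s}{c}+\frac{c\gamma^2}{\sqrt{\lambda\Lambda_*}} .
\]
The arithmetic--geometric mean inequality gives $T\ge(2/c)\sqrt{\Lambda_*/\lambda}\ge2\sqrt\Lambda/c$. So the first term is at most $2kT\gamma s/\sqrt\Lambda\le kT(s^2+\gamma^2/\Lambda)$, and the second is at most $T\gamma^2/(2\Lambda)$. This proves \eqref{eq:Phisize}.
\end{proof}

\begin{theorem}[Rates]\label{thm:rate}
Let $\psi$ be bounded below with $\Lambda$-Lipschitz gradient, and let $E=\Ham-\inf\psi$. Every trajectory that satisfies \eqref{eq:k} and has a $(\lambda,c,b)$-compatible input obeys
\begin{equation}\label{eq:int}
\int_0^\infty\|\partial\psi(\q(t))\|^2\,dt\le32k^2T\,E(0).
\end{equation}
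If also $\|\partial\psi\|^2\ge2\mu(\psi-\inf\psi)$ with $0<\mu\le\Lambda$ (the Polyak--\L{}ojasiewicz inequality), then
\begin{equation}\label{eq:exp}
E(t)\le\frac43E(0)\exp\Big(-\frac{\mu t}{16k^2T}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $V=21k^2TE-\Phi$. By Lemma~\ref{lem:polar} and \eqref{eq:Phidot},
\begin{equation}\label{eq:V}
\dot V\le-k^2\beta_-Ts^2-\tfrac34\gamma^2 .
\end{equation}
The bound $\psi(\q+\g/\Lambda)\le\psi(\q)-\gamma^2/(2\Lambda)$ shows that $s^2+\gamma^2/\Lambda\le2E$. So \eqref{eq:Phisize} gives
\[
18k^2TE\le V\le24k^2TE .
\]
Integrating \eqref{eq:V} now proves \eqref{eq:int}.

For \eqref{eq:exp}, note that $\beta_-T\ge\Lambda\ge\mu$. Hence \eqref{eq:V} gives $\dot V\le-\frac32\mu E\le-\mu V/(16k^2T)$.
\end{proof}

Neither bound involves the dimension, the size of the policy, or how fast the policy changes. The same function $V$ also rules out endless drift along a continuum of goals, by the classical argument of \cite{loj,hj}.

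We say $\psi$ has the \emph{\L{}ojasiewicz property} if near each critical point $\q_*$ it satisfies $|\psi-\psi(\q_*)|^\vartheta\le K\|\partial\psi\|$ for some $K$ and some exponent $\vartheta\in[\frac12,1)$. Real-analytic functions have this property \cite{loj}.

\begin{corollary}[Convergence to a point]\label{cor:loj}
Let $\psi$ have the \L{}ojasiewicz property and a locally Lipschitz gradient. Every bounded trajectory with a $(\lambda,c,b)$-compatible input has finite length and converges to a critical point $\q_*$. If $\vartheta$ is an exponent at $\q_*$, then $\|\q-\q_*\|$ decays exponentially for $\vartheta=\frac12$ and is $O(t^{-(1-\vartheta)/(2\vartheta-1)})$ otherwise.
\end{corollary}
\begin{proof}
Take $k$ and $\Lambda$ for a ball containing the trajectory. We have $s\to0$, so $\psi(\q)$ tends to $\psi_\infty=\lim\Ham$. The function $V=21k^2T(\Ham-\psi_\infty)-\Phi$ is bounded and satisfies \eqref{eq:V}. Thus $\gamma^2$ is integrable, and since it is Lipschitz in time, $\gamma\to0$. Hence $V$ decreases to zero.

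The limit points form a compact set of critical points at level $\psi_\infty$. A finite cover gives one exponent $\vartheta$ with $|\psi-\psi_\infty|^\vartheta\le K\gamma$ for large $t$. By \eqref{eq:Phisize} and $2\vartheta\ge1$, we get $V^\vartheta\le K'(s+\gamma)$ for large $t$.

If $V$ reaches zero, the system rests from then on. Otherwise \eqref{eq:V} gives, for some $\kappa>0$ and large $t$,
\[
-\frac{d}{dt}V^{1-\vartheta}\ge\kappa s,\qquad \dot V\le-\kappa V^{2\vartheta}.
\]
By the first inequality the length remaining after time $t$ is $O(V^{1-\vartheta})$. So the trajectory converges, and we may take $\vartheta$ to be the exponent at its limit. Integrating the second inequality gives the rates.
\end{proof}

\section{Worst-Case Policies}\label{sec:worst}

For constant damping, $T=T_1+T_2+T_3$ with
\[
T_1=\frac{\beta}{c^2},\qquad T_2=\frac{\Lambda}{\beta\lambda},\qquad T_3=\frac{b^2}{\beta\lambda^2}.
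\]
Each term is a way for a policy to waste time. It can cross the slope at a shallow angle, wind around the walls of a narrow valley, or use a gyroscopic force to hold a slow orbit. All three occur for time-invariant policies on convex quadratic potentials.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge3$, $0<\mu\le\Lambda$, $0<c\le\frac13$, $0<\lambda\le c^2$ and $b\ge0$. Let the energy be Euclidean and the damping $\beta>0$ constant. There are a quadratic $\psi$ with Hessian eigenvalues in $[\mu,\Lambda]$, a Lipschitz time-invariant $(\lambda,c,b)$-compatible policy, and a trajectory with $E(0)>0$ such that
\[
E(t)\ge E(0)e^{-24\mu t/T},\qquad
\int_0^\infty\gamma^2\,dt\ge\frac{T E(0)}{24}.
\]
\end{theorem}
\begin{proof}
Write $\q=(z,y)\in\mathbb C\times\R^{n-2}$ and $\mathbf J(z,y)=(iz,0)$. For $0<\rho\le m$, put $\omega=\sqrt{m^2-\rho^2}$ and $\nu=-\rho+i\omega$. Consider the spiral
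\[
z=e^{\nu t},\qquad y=e^{-\rho t}y_0 .
\]
It satisfies $\qdd+2\rho\qd=-(m^2z,\rho^2y)$, and for the potentials below $E(t)=E(0)e^{-2\rho t}$.

A moving curve solves \eqref{eq:sys} exactly when $\qdd-\w$ is parallel to $\qd$ and $\dot E=-\beta r^2$. For the spiral these conditions read
\begin{equation}\label{eq:spiral}
\w+(m^2z,\rho^2y)\parallel\qd,\qquad
\rho=\frac{\beta r^2}{r^2+2\psi}.
\end{equation}
The last ratio is constant in time. We will meet \eqref{eq:spiral} with
\begin{equation}\label{eq:goal}
\rho\le\frac{4\mu}{\max_iT_i}\le\frac{12\mu}{T},\qquad r^2\le2\psi .
\end{equation}
This suffices. The first claim is then immediate, and $\gamma^2\ge2\mu\psi\ge\mu E$ gives $\int\gamma^2\ge\mu E(0)/(2\rho)$, which is the second.

\emph{Case 1: $T_1$ is largest.} Take $\psi=\frac\mu2\|\q\|^2$, $y_0=0$ and $\rho=cm$. The second condition in \eqref{eq:spiral} becomes $c(m^2+\mu)=\beta m$. From $T_1\ge T_2$ we get $\beta^2\ge\Lambda\ge4c^2\mu$, so there is a root $0<m\le\sqrt\mu$. Then $m\le2c\mu/\beta$ and $\rho\le2\mu/T_1$, and \eqref{eq:goal} holds. With $A=\lambda\mu/\rho$, take
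\[
\w=\va=-m^2\q+A(-\rho\q+\omega\mathbf J\q).
\]
On the spiral this is $-m^2\q+A\qd$, as required. At every point,
\[
\g^\top\va=\mu(m^2+A\rho)\|\q\|^2,\quad
\|\va\|\le(m^2+Am)\|\q\|,
\]
which gives \eqref{eq:compat}.

\emph{Case 2: $T_2$ is largest.} Take $\psi=\frac12(\Lambda|z|^2+\mu\|y\|^2)$, $\|y_0\|=\Lambda/\mu$ and $m^2=2\lambda\Lambda$. Let $\rho_1=4\mu/T_2$. From $T_2\ge T_1\ge9\beta$ we get $\rho_1^2\le2\lambda\mu^2/\Lambda\le m^2$. For $0\le\rho\le\rho_1$,
\[
0<\frac{r^2}{2\psi}=\frac{2\lambda\Lambda+\rho^2\Lambda^2/\mu^2}{\Lambda+\Lambda^2/\mu}
\le\frac{4\lambda\mu}{\Lambda}\le1 .
\]
So $\beta r^2/(r^2+2\psi)$ is a continuous function of $\rho\in[0,\rho_1]$ with values in $(0,\rho_1]$. Let $\rho$ be a fixed point. Then \eqref{eq:goal} holds, and the field $\va_0=-(m^2z,\rho^2y)$ satisfies \eqref{eq:spiral}.

The spiral lies on the cone $\Lambda|z|=\mu\|y\|$. At nonzero points of this cone $\gamma=\sqrt2\Lambda|z|$ and
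\[
\g^\top\va_0=\frac{\gamma}{\sqrt2}\big(m^2|z|+\rho^2\|y\|\big).
\]
This strictly exceeds both $\lambda\gamma^2$ and $c\gamma\|\va_0\|$. Let $\chi\in[0,1]$ be a smooth function of $\q/\|\q\|$ that equals 1 on the cone and is supported where both strict inequalities hold. Take
\[
\w=\va=\chi\va_0+(1-\chi)\lambda\g ,
\]
with $\w=\zero$ at the origin. This field is smooth elsewhere and positively homogeneous of degree 1, hence Lipschitz. It satisfies \eqref{eq:compat} because the first two conditions there are convex in $\va$ and hold for $\lambda\g$.

\emph{Case 3: $T_3$ is largest.} Take $\psi=\frac\mu2\|\q\|^2$, $y_0=0$, $m=\lambda\mu/b$ and $\rho=\beta m^2/(m^2+\mu)$. Then $\rho\le\mu/T_3$. From $T_3\ge T_2$ we get $m^2\le\lambda\mu$, so \eqref{eq:goal} holds. From $T_3\ge T_1$ we get $\rho/m\le\beta\lambda/b\le1$, so $\omega$ is real. Take $\va=\lambda\g$ and
\[
\w=\lambda\g+b'\mathbf J\qd,\qquad b'=\frac{\omega(m^2-\lambda\mu)}{m^2}.
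\]
Since $|b'|\le\lambda\mu/m=b$, condition \eqref{eq:compat} holds. On the spiral, $\w+m^2\q$ is $\dot z$ times the complex number $(m^2-\lambda\mu)/\nu+ib'$. That number is real by the choice of $b'$, which gives \eqref{eq:spiral}.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:sharp}, the worst-case exponential rate lies between $\mu/(16T)$ and $24\mu/T$. The damping $\beta=c\sqrt{\Lambda_*/\lambda}$ minimizes $T$, so it is optimal up to a constant factor in the rate. It gives a rate of order $\mu c\sqrt{\lambda/\Lambda_*}$. For $c>\frac13$, or for policies whose gain is known to exceed $c^2$, Theorem~\ref{thm:rate} still applies, but we do not claim that it is sharp.
\end{remark}

\section{Conclusions}

The regulator of \cite{fabrics} makes lost energy unrecoverable, so a policy needs to steer downhill only intermittently. For regular periodic policies this gives an exact criterion for the convergence of bounded trajectories, and the same mechanism handles switching and exploration noise. For uniformly compatible policies, the single quantity $T$ bounds the convergence time and indicates how to set the damping. These results concern the unconstrained system with exact energization. Hard constraints and the numerically smoothed regulators of \cite{fabrics} need a separate analysis.

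\end{document}
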